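# Optimality of moment estimation in paired comparison models with dependent comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Paired comparisons are often dependent, whereas the asymptotic theory for a growing number of subjects rests on independence. We specify only the marginal winning probabilities $F(\beta_i-\beta_j)$. The joint law is arbitrary, except that each subject's number of wins stays within a given tolerance (at least 2) of its mean. Assume a curvature bound on $F$, which always holds in the Bradley–Terry model. We show that, on every connected comparison graph, the attainable uniform error is determined by the mixing time of an explicit random walk. Uniform consistency over a local parameter set is possible if and only if this mixing time tends to zero. The moment estimator based on the scores is then locally minimax, with the exact constant if the tolerances diverge.

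For bounded merits, an Erdős–Rényi graph with $d=np$ and tolerances of Hoeffding's order, the minimax rate is $\min\{1,(\log n)^{3/2}/(\sqrt d\log d)\}$. The threshold for consistency is thus $d\asymp(\log n)^3/(\log\log n)^2$, even if the games are played in independent rounds. Above this threshold, we give a sharp condition on the score covariances under which asymptotic normality passes from the scores to the estimator.

Finally, suppose that a dependency graph is known, the merits are bounded, $F$ is analytic and the schedule is independently replicated logarithmically many times. Then the order of the minimax risk for a merit difference is given by an effective resistance minimized over Lovász's theta body.

## 1 Introduction

Rankings in sports, psychometrics and crowdsourcing are built from comparisons of subjects in pairs, and these comparisons are seldom independent. One worker answers many questions, one judge reuses her impression of a product, and the games of one round are played under common conditions. Cattelan (2012) reviews models for such data. In practice, the form of the dependence is rarely known.

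We consider $n$ subjects with merits $\beta_1,\ldots,\beta_n$ and assume that each single comparison, or game, satisfies

$$
\mathbb P(i\text{ beats }j)=F(\beta_i-\beta_j).\tag{1}
$$

Throughout, $F$ is a known, twice continuously differentiable distribution function with $F'>0$ and $F(x)+F(-x)=1$. The logistic function gives the model of Bradley and Terry (1952), and the normal distribution function $\Phi$ gives that of Thurstone (1927).

For independent games and $n\to\infty$, much is known. Simons and Yao (1999) proved uniform consistency and asymptotic normality of the Bradley–Terry maximum likelihood estimator (MLE) in round-robin tournaments. On Erdős–Rényi graphs with edge probability $p$, Han et al. (2020) proved consistency when $np\gg(\log n)^3$. Leave-one-out arguments give the rate $\sqrt{\log n/(np)}$ down to $np\asymp\log n$ [Chen et al. (2019); Chen, Gao and Zhang (2022)]. For general models, Han, Xu and Chen (2023) proved consistency of the MLE, and Han, Tang and Xu (2024) proved normality when $np\gg(\log n)^8$. On general graphs, errors are bounded through connectivity measures such as effective resistances and the spectral gap [Hendrickx, Olshevsky and Saligrama (2019); Han, Luo and Xu (2026); Yang and Ma (2026)].

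Our starting point is Wang, Pan and Yan (2025), who estimate the merits by matching each subject's score, its number of wins, with its expectation. For bounded merits, they prove consistency when $p\gg(\log n/n)^{1/8}$ and normality under a stronger condition. They observe that their consistency proof uses independence only to bound the deviations of the scores, and they propose dependent comparisons as a problem for future work. They also ask whether their conditions can be relaxed. This leaves three questions. Which schedules allow consistent estimation under dependence? Is the moment estimator the right estimator? Does its usual normal limit survive?

This paper makes four contributions.

First, for every connected schedule, we determine what can be achieved when the scores concentrate and the dependence is otherwise arbitrary. Under a curvature bound on $F$, the answer is a mixing time. When this time is small and the tolerances are large, no estimator improves on the local worst-case error of the moment estimator, even by a constant factor and even if it uses all individual outcomes.

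Second, for bounded merits on Erdős–Rényi graphs, we find the minimax rate and the consistency threshold $(\log n)^3/(\log\log n)^2$. Thus a condition close to that of Han et al. (2020), which is removable under independence, becomes necessary under dependence.

Third, in the same setting, we show that normality needs no more games than consistency, provided that the scores are asymptotically normal and their covariances are small enough. The required order of the covariances is sharp. We apply this to Thurstone's model with judges. We also show that dependence can make the Thurstone MLE inconsistent while leaving the moment estimator consistent.

Fourth, for a known dependency graph, we prove a lower bound for every schedule. We attain it, for bounded merits and analytic $F$, when the schedule is independently replicated logarithmically many times.

Section 2 introduces the setting, and Section 3 states the main results. Section 4 treats the Thurstone model, Section 5 treats known dependency graphs, and Section 6 concludes. The theorems are proved in Appendix A and the supporting lemmas in Appendix B.

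## 2 Moment estimation

The schedule consists of $N$ games, $t_{kl}$ of which are between subjects $k$ and $l$. Put $t_{kk}=0$ and $t_k=\sum_l t_{kl}$. We assume that the comparison graph is connected. All probabilities are conditional on the schedule, and both the merits and the joint law of the outcomes may depend on the schedule.

Let $a_k$ be the score of subject $k$. Whatever the dependence, (1) gives

$$
\mathbb E a_k=\varphi_k(\beta):=\sum_l t_{kl}F(\beta_k-\beta_l).
$$

The moment estimator $\widehat\beta$ solves

$$
\varphi_k(\widehat\beta)=a_k,\qquad k=1,\ldots,n.\tag{2}
$$

Since $F$ is strictly increasing and the graph is connected, $\langle\varphi(\gamma)-\varphi(\gamma'),\gamma-\gamma'\rangle>0$ unless $\gamma-\gamma'$ is constant. Hence (2) has at most one solution up to an additive constant. We measure errors by the seminorm

$$
[f]=\max_k f_k-\min_k f_k ,
$$

so that $[\widehat\beta-\beta]$ is the largest error in a merit difference.

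Fix positive tolerances $s_1,\ldots,s_n$, write $\zeta=a-\varphi(\beta)$, and define the event

$$
A=\{|\zeta_k|\le s_k\text{ for all }k\}.
$$

Our basic assumption on the dependence is that $A$ is likely. Wang, Pan and Yan (2025) proposed this assumption with $s_k=(2\max_l t_l\log n)^{1/2}$. If the games of each single subject are independent, Hoeffding's inequality gives $\mathbb P(A)\ge1-2/n$ with $s_k=\sqrt{t_k\log n}$. If the games are decided by independent judges, and judge $b$ decides $t_{kb}$ games of subject $k$, the same holds with $s_k^2=\log n\sum_b t_{kb}^2$. The answers of one judge may be arbitrarily dependent.

## 3 Asymptotic properties

Put $v_{kl}=t_{kl}F'(\beta_k-\beta_l)$ and $v_k=\sum_l v_{kl}$. The Jacobian $V$ of $\varphi$ at $\beta$ and its rescaled version $\mathcal L$ are

$$
(Vf)_k=\sum_l v_{kl}(f_k-f_l),\qquad(\mathcal Lf)_k=(Vf)_k/s_k .
$$

Then $H_x=e^{-x\mathcal L}$ is the transition matrix of the continuous-time random walk that jumps from $k$ to $l$ at rate $v_{kl}/s_k$. This walk is reversible, with stationary law proportional to $(s_k)$. Its mixing time is

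$$
\tau=\min\Big\{x:\max_{k,l}\|H_x(k,\cdot)-H_x(l,\cdot)\|_{\rm TV}\le e^{-1}\Big\}.
$$

To state exact constants, we also use $\omega=\max\{[f]:\|\mathcal Lf\|_\infty\le1\}$.

**Lemma 1.** *There is an absolute constant $c>0$ such that $c\tau\le\omega\le4\tau$.*

Let $K\ge1$ be such that, for every ordered pair $(k,l)$ with $t_{kl}>0$ and $x=\beta_k-\beta_l$,

$$
\sup_{|h|\le1/K}|F''(x+h)|\le KF'(x),\qquad F'(x)\le KF(x).\tag{3}
$$

In the Bradley–Terry model, $K=2$ works for every merit vector, because $|F''|\le F'\le F$. For general $F$, one can take $K$ bounded whenever the merit differences of the compared pairs are bounded.

### 3.1 Consistency

**Theorem 1.** *Suppose that $K\tau\le1/300$. On the event $A$, the moment estimator exists and*

$$
[\widehat\beta-\beta]\le(1+160K\tau)\,\omega\le7\tau .
$$

A Newton–Kantorovich argument pays for the inverse Jacobian twice, once in the linear term and once in the remainder. We avoid the second payment. Along the random walk, the accumulated remainder is controlled by the quadratic variation of the error, and this quadratic variation telescopes.

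The resulting bound is optimal. Consider the local parameter set

$$
\mathcal N=\{\beta':|\varphi_k(\beta')-\varphi_k(\beta)|\le s_k\text{ for all }k\}.
$$

Let $\mathcal P(\beta')$ be the set of joint laws that satisfy (1) with merits $\beta'$ and under which $|a_k-\varphi_k(\beta')|\le s_k$ for all $k$ almost surely. Put $s_*=\min_k s_k$. The quantities $K,\tau,\omega$ are still computed at $\beta$.

**Theorem 2.** *Assume that $s_*\ge2$.*

*(1) If $K\tau\le1/300$, then for every $\beta'\in\mathcal N$ and every law in $\mathcal P(\beta')$, almost surely $\widehat\beta$ exists and*

$$
[\widehat\beta-\beta']\le(1+480K\tau)\,\omega .
$$

*(2) If $K\tau\le1/300$, then for every estimator $\widetilde\beta$ based on all outcomes, there are $\beta'\in\mathcal N$ and a law in $\mathcal P(\beta')$ under which, with probability at least $1/4$,*

$$
[\widetilde\beta-\beta']\ge(1-1/s_*)(1-160K\tau)\,\omega .
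$$

*(3) If $K\tau>1/300$, the conclusion of (2) holds with right-hand side $c/K$, where $c>0$ is an absolute constant.*

Consequently, along any sequence of schedules with $K$ bounded and $s_*\ge2$, consistency uniformly over these classes is possible **if and only if $\tau\to0$**. If $\tau\to0$ and $s_*\to\infty$, the smallest error that can be guaranteed with probability above $3/4$ is $(1+o(1))\omega$. The moment estimator attains it without using the tolerances.

We now turn to the Erdős–Rényi design, in which the $t_{kl}\sim\mathrm{Bin}(T,p)$, $k<l$, are independent and $T$ is fixed. Write

$$
d=np,\qquad \ell=\frac{\log n}{\log d},
$$

and assume $d\ge C_1\log n$ for a large constant $C_1$. Call the schedule *typical* if, for all $k\ne l$,

$$
\tfrac12Td\le t_k\le2Td,\qquad\|(t_{kl})-Tp\mathbf 1\mathbf 1^\top\|_{\rm op}\le C\sqrt d,\qquad\sum_jt_{kj}t_{jl}\le C(np^2+\log n).\tag{4}
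$$

For a suitable $C=C(T)$, the schedule is typical with probability tending to one, by Chernoff's bound and Fact 2 in Appendix A. For this design we take $[\beta]\le B$ and $s_k=C_0\sqrt{t_k\log n}$, with fixed $B>0$ and $C_0\ge1$. Constants $c,C$ may depend on $F,B,T,C_0$.

**Theorem 3.** *Let $n$ be sufficiently large.*

*(1) On a typical schedule, $\tau\asymp\ell\sqrt{\log n/d}$, uniformly over $[\beta]\le B$.*

*(2) Take any schedule divided into $J\ge2$ rounds, with no subject playing twice in a round. For every estimator $\widetilde\beta$, there are merits with $[\beta]\le B$ and a law satisfying (1) under which the rounds are independent and*

$$
\mathbb P\left([\widetilde\beta-\beta]\ge c\min\Big\{1,\frac{\log n}{\log J}\sqrt{\frac{\log n}{J}}\Big\}\right)\ge\frac12 .
$$

Greedy edge coloring divides a typical schedule into $\lceil4Td\rceil$ rounds, some possibly empty. If these rounds are independent, then $\mathbb P(A)\ge1-2/n$. Hence, over laws with $\mathbb P(A)\ge1-2/n$, the minimax rate is $\min\{1,\ell\sqrt{\log n/d}\}$. Uniform consistency is possible exactly when

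$$
\frac{\ell^2\log n}{d}\to0,\qquad\text{equivalently}\qquad np\gg\frac{(\log n)^3}{(\log\log n)^2}.\tag{5}
$$

The factor $\ell$ is the price of dependence. It must be paid even when every subject, looking only at its own games, sees independent outcomes.

### 3.2 Asymptotic normality of $\widehat\beta$

Let $z$ solve $Vz=\zeta$, put $u_k=\mathrm{Var}(a_k)$, and write

$$
E_{ij}=(\widehat\beta_i-\widehat\beta_j)-(\beta_i-\beta_j),\qquad\sigma_{ij}^2=\frac{u_i}{v_i^2}+\frac{u_j}{v_j^2}.
$$

The pair $i\ne j$ may depend on $n$.

**Theorem 4.** *(1) For any sequence of schedules with $K\tau\to0$ and $\mathbb P(A)\to1$,*

$$
E_{ij}=z_i-z_j+o_p\Big(\max_{k,l}\sqrt{\mathrm{Var}(z_k-z_l)}\Big).
$$

*(2) Consider typical Erdős–Rényi schedules satisfying (5), with $[\beta]\le B$. Suppose that $\mathbb P(A)\to1$, that $u_k\asymp d$ uniformly in $k$, and that*

$$
\max_{k\ne l}|\mathrm{Cov}(a_k,a_l)|=o(d/\ell^2).\tag{6}
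$$

*Then*

$$
E_{ij}=\zeta_i/v_i-\zeta_j/v_j+o_p(d^{-1/2}).
$$

*In particular, if $(\zeta_i/\sqrt{u_i},\zeta_j/\sqrt{u_j})\Rightarrow N(0,I_2)$, then $E_{ij}/\sigma_{ij}\Rightarrow N(0,1)$.*

*(3) The $o$ in (6) cannot be replaced by $O$. Consider typical schedules with (5), $\ell\to\infty$ and $C_0=2$, and fix $\lambda>0$. There are laws and pairs $(i,j)$ satisfying all other assumptions of (2), including normality of the scores, for which the covariances are $O(d/\ell^2)$ and*

$$
E_{ij}/\sigma_{ij}\Rightarrow\tfrac12N(\lambda,1)+\tfrac12N(-\lambda,1).
$$

**Remark 1.** For independent games, $|\mathrm{Cov}(a_k,a_l)|\le T/4$, so (5) implies (6). The normal limit of Wang, Pan and Yan (2025), proved there for bounded merits when $p\gg(\log n)^{1/6}n^{-1/12}$, therefore holds under (5). Part (3) shows that, in sparse graphs, a central limit theorem for the scores is not enough.

## 4 Application to the Thurstone model

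For $F=\Phi$, condition (3) holds with $K=3(1+\max_{t_{kl}>0}|\beta_k-\beta_l|)$.

Suppose that each game is assigned to a judge. Judge $b$ forms impressions $X_{bk}\sim N(\beta_k,1/2)$, independently over $b$ and $k$, and prefers $k$ to $l$ when $X_{bk}>X_{bl}$. Then (1) holds, but answers that reuse an impression are dependent. Let $a_{kb}$ be the number of wins that judge $b$ gives to subject $k$, and let $\widehat a_{kb}$ be its expectation evaluated at $\widehat\beta$. Define $\widehat\sigma_{ij}$ from $\sigma_{ij}$ by evaluating $v_k$ at $\widehat\beta$ and replacing $u_k$ by

$$
\widehat u_k=\sum_b(a_{kb}-\widehat a_{kb})^2 .
$$

**Corollary 1.** *Consider typical schedules with (5), $p\to0$ and $[\beta]\le B$. Fix any assignment of games to judges in which each subject appears in a bounded number of games of each judge. Then $[\widehat\beta-\beta]=o_p(1)$ and $E_{ij}/\widehat\sigma_{ij}\Rightarrow N(0,1)$.*

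A judge may answer on the order of $n$ questions here. The next result gives a statistical reason to prefer the moment equations to the likelihood equations.

**Proposition 1.** *There are round-robin Thurstone tournaments with $[\beta]=2$ and dependent games in which $[\widehat\beta-\beta]=O_p(\sqrt{\log n/n})$, while the MLE computed under independence is not uniformly consistent.*

## 5 Extension to a known dependency graph

Sometimes one knows which games can influence each other. Let $\mathcal D$ be a graph whose vertices are the $N$ games. A law has *dependency graph* $\mathcal D$ if any two disjoint sets of games with no edge between them are independent.

An *orthonormal representation* of $\mathcal D$ is a family of unit vectors $(\xi_e)$ that are orthogonal for distinct nonadjacent games. The *theta body* $\mathrm{TH}(\mathcal D)$ consists of all $w\in[0,\infty)^N$ such that

$$
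\sum_e w_e\langle\theta,\xi_e\rangle^2\le1
$$

for every orthonormal representation and every unit vector $\theta$ [Lovász (1979); Grötschel, Lovász and Schrijver (1988)]. It is a compact convex subset of $[0,1]^N$ containing $N^{-1}\mathbf 1$.

Denote the two subjects of game $e$ by $e^+$ and $e^-$, and put $\nabla_ef=f_{e^+}-f_{e^-}$. Define $\rho_{ij}$ by

$$
\rho_{ij}^{-2}=\max_{w\in\mathrm{TH}(\mathcal D)}\ \min_{f:\,f_i=1,\,f_j=0}\ \sum_ew_e(\nabla_ef)^2 .\tag{7}
$$

Thus $\rho_{ij}^2$ is the smallest effective resistance between $i$ and $j$ when the conductances range over the theta body.

**Theorem 5.** *Let an arbitrary connected schedule be played $M$ times independently. Let $\mathcal R_{ij}$ be the minimax mean squared error for $\beta_i-\beta_j$, over $[\beta]\le B$ and all laws under which each replicate satisfies (1) and has dependency graph $\mathcal D$. With constants depending only on $F$ and $B$:*

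*(1) For every $M\ge1$, $\ \mathcal R_{ij}\ge c\min\{1,\rho_{ij}^2/M\}$.*

*(2) If $F$ is real analytic and $M\ge C\log(2N)$, then $\mathcal R_{ij}\le C\min\{1,\rho_{ij}^2/M\}$.*

If $\mathcal D$ has no edges, $\rho_{ij}^2$ is the ordinary effective resistance. For independent judges with questionnaires $\mathcal E_b$, the graph $\mathcal D$ is a disjoint union of cliques. Its theta body is given by the constraints $\sum_{e\in\mathcal E_b}w_e\le1$, and the minimax theorem yields

$$
\rho_{ij}^{-2}=\min_{f:\,f_i=1,\,f_j=0}\ \sum_b\max_{e\in\mathcal E_b}(\nabla_ef)^2 .
$$

Against each alternative, a judge is then worth exactly her most informative question.

## 6 Summary and discussion

When only the scores are known to concentrate, the mixing time plays the role that effective resistance plays under independence. Under the conditions of Theorem 2, the moment estimator is asymptotically optimal on every schedule. When a dependency graph is known, resistance reappears in Theorem 5, with the conductances restricted to the theta body.

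Two limitations should be noted. Our optimality statements concern the worst case over the dependence, and a particular joint law, such as independence, may allow a faster rate. Also, the upper bound in Theorem 5 uses replication to remove the bias caused by the nonlinearity of $F$. We have not determined the minimax risk for a single replicate with an arbitrary known dependency graph.

## 7 Appendix A: proofs of the main results

### 7.1 Preliminaries

We use four known results. Let $y_e$ be the indicator that $e^+$ wins game $e$.

**Fact 1** [Aldous (1982); Aldous and Fill (2002), Theorem 4.6]. For a finite irreducible reversible continuous-time chain with stationary law $\nu$, put $Z_{kj}=\int_0^\infty\{H_x(k,j)-\nu_j\}\,dx$. Then $\max_{k,l}\sum_j|Z_{kj}-Z_{lj}|$ is within absolute constant factors of the mixing time.

**Fact 2** [Lei and Rinaldo (2015), Theorem 5.2]. If $np\ge\log n$, the adjacency matrix of $G(n,p)$ is within $C\sqrt{np}$ of its expectation in operator norm, with probability at least $1-1/n$.

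**Fact 3** [Hoffman and Kruskal (1956)]. A polytope defined by a totally unimodular matrix and integer bounds has integer vertices.

The score vector $a(y)$ is affine in $y$, and its linear part is the incidence matrix of a directed graph, which is totally unimodular. For $\pi\in[0,1]^N$, apply Fact 3 to

$$
\{y\in[0,1]^N:\lfloor a_k(\pi)\rfloor\le a_k(y)\le\lceil a_k(\pi)\rceil\text{ for all }k\}.
$$

Writing $\pi$ as a convex combination of vertices gives a law $Q_\pi$ on $\{0,1\}^N$ with mean $\pi$, under which $|a_k(y)-a_k(\pi)|\le1$ for all $k$.

**Fact 4** [Grötschel, Lovász and Schrijver (1988), Section 9.3]. For $\alpha_e\ge0$, with the convention $0/0=0$,

$$
\max_{w\in\mathrm{TH}(\mathcal D)}\sum_e\alpha_ew_e=\min_{(\xi_e),\,\theta}\ \max_e\frac{\alpha_e}{\langle\theta,\xi_e\rangle^2},
$$

where the minimum is over orthonormal representations and unit vectors.

The next lemma is the main step of the paper. For a random vector $X$, write $[X]_2=\max_{k,l}\{\mathbb E(X_k-X_l)^2\}^{1/2}$.

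**Lemma 2.** *Let $K\tau\le1/300$. Let $\zeta$ be any vector with $\sum_k\zeta_k=0$ and $|\zeta_k|\le2s_k$ for all $k$, and let $Vz=\zeta$. Then $\varphi(\beta+\Delta)=\varphi(\beta)+\zeta$ has a solution $\Delta$, and*

$$
[\Delta]\le16\tau,\qquad[\Delta-z]\le160K\tau[z].
$$

*If $\zeta$ is random and always satisfies these conditions, then also $[\Delta-z]_2\le160K\tau[z]_2$.*

**Lemma 3.** *For a typical schedule, $[\beta]\le B$ and large $n$, there are vectors $g^{(1)},\ldots,g^{(n)}$ with $\|g^{(i)}\|_1\le C\ell$ and $\|g^{(i)}\|_2\le C/\sqrt d$ that have the following property. Whenever $Vz=\zeta$ and $h_k=\zeta_k/v_k$,*

$$
z_i-z_j=h_i-h_j+\langle g^{(i)}-g^{(j)},h\rangle .
$$

**Lemma 4.** *Let $F$ be real analytic and $M\ge C$. There is a function $\psi$ of $M$ independent Bernoulli$(\pi)$ variables such that, for all $\pi\in[F(-B),F(B)]$,*

$$
|\mathbb E\psi-F^{-1}(\pi)|\le2e^{-cM},\qquad\mathrm{Var}(\psi)\le C/M .
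$$

### 7.2 Proof of Theorem 1

On $A$, the vector $\zeta=a-\varphi(\beta)$ has sum zero, and $[z]\le\omega$ by the definition of $\omega$. Lemma 2 gives existence and the first inequality. Lemma 1 gives the second. ∎

### 7.3 Proof of Theorem 2

(1) Apply Lemma 2 at $\beta$ to $a-\varphi(\beta)$ and to $\varphi(\beta')-\varphi(\beta)$. By uniqueness, the two solutions are $\widehat\beta-\beta$ and $\beta'-\beta$. Their linear terms have seminorms at most $2\omega$ and $\omega$, and the difference of the linear terms has seminorm at most $\omega$. Hence $[\widehat\beta-\beta']\le\omega+160K\tau\cdot3\omega$.

(2) Let $f$ attain the maximum defining $\omega$, and put $\zeta^0=(1-1/s_*)Vf$. Then $|\zeta^0_k|\le s_k-1$. Lemma 2 gives $\beta^\pm\in\mathcal N$ with $\varphi(\beta^\pm)=\varphi(\beta)\pm\zeta^0$ and

$$
[\beta^\pm-\beta]\le\frac1{16K},\qquad[\beta^+-\beta^-]\ge2(1-1/s_*)(1-160K\tau)\omega .
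$$

Let $\pi_e=F(\nabla_e\beta)$ and $\pi^\pm_e=F(\nabla_e\beta^\pm)$. By (3), $F'(\nabla_e\beta+h)\le2F'(\nabla_e\beta)$ for $|h|\le1/K$. Using the second part of (3) for both orientations of the game, we get

$$
|\pi_e^\pm-\pi_e|\le\frac{F'(\nabla_e\beta)}{8K}\le\frac18\min(\pi_e,1-\pi_e).
$$

Thus $2\pi^\pm-\pi\in[0,1]^N$, and we may define

$$
P^\pm=\tfrac12Q_\pi+\tfrac12Q_{2\pi^\pm-\pi}.
$$

The mean of $P^\pm$ is $\pi^\pm$. Under its two components, the scores are within 1 of $\varphi(\beta^\pm)\mp\zeta^0$ and of $\varphi(\beta^\pm)\pm\zeta^0$, respectively. Hence $P^\pm\in\mathcal P(\beta^\pm)$.

Every value of $\widetilde\beta$ is at distance at least $[\beta^+-\beta^-]/2$ from one of $\beta^\pm$. For one of the two signs, this event has $Q_\pi$-probability at least $1/2$. It then has probability at least $1/4$ under the corresponding law $P^\pm$.

(3) Put $\lambda=1/(300K\tau)<1$. Replacing the tolerances by $\lambda s_k$ multiplies both $\tau$ and $\omega$ by $\lambda$. Apply Lemma 2 with these tolerances to $\pm\zeta^0$, where now $\zeta^0=\lambda Vf/2$. We still have $|\zeta^0_k|\le s_k-1$, so the same construction gives laws in the original classes. The lower bound is $\frac12(1-160/300)\lambda\omega$, which is at least $c/K$ by Lemma 1. ∎

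### 7.4 Proof of Theorem 3

(1) We have $s_k/v_k\asymp\sqrt{\log n/d}$, so Lemma 3 gives $\omega\le C\ell\sqrt{\log n/d}$. The diameter $D$ of the comparison graph satisfies $n\le(2Td)^{D+1}$ and $D\ge1$, whence $D\ge c\ell$. Let $f$ be the graph distance from one end of a diametral path. Then $|(Vf)_k|\le v_k$, and so $\omega\ge D\min_k s_k/v_k$. Lemma 1 completes the proof.

(2) Put $L=\lfloor\log n/(8\log J)\rfloor$, and suppose first that $L\ge1$. All degrees are at most $J$, so a ball of radius $2L$ contains at most $J^{2L+1}\le\sqrt n$ subjects. We can therefore choose at least $\sqrt n$ centers whose balls of radius $L$ are disjoint.

Call a game *radial* for a center $o$ if both of its subjects lie in the ball of $o$, at different distances from $o$. For each center and each round, toss one coin. On heads, all radial games of that center in that round are won by the subject nearer to the center. On tails, they are all won by the farther subject. Decide every other game by its own fair coin. All coins are independent, so the rounds are independent.

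Let $P_0$ be the law in which all coins are fair. Let $P_o$ be the law in which the $J$ coins of center $o$ instead have heads probability $F(\epsilon)$. Then $P_o$ satisfies (1) with

$$
\beta^{(o)}_k=\epsilon\,\{L-\mathrm{dist}(o,k)\}_+ .
$$

If $L=0$, reset $L=1$, take every subject as a center, and let $P_o$ be the law of independent games with these merits. Let $P_0$ be the law of independent fair games.

In both cases $L\ge\log n/(16\log J)$. For $\epsilon\le1$ and distinct centers $o,o'$,

$$
[\beta^{(o)}-\beta^{(o')}]=2\epsilon L,\qquad\mathrm{KL}(P_o\|P_0)\le4J\{F(\epsilon)-\tfrac12\}^2\le CJ\epsilon^2 .
$$

Take $\epsilon=c\min\{1/L,\sqrt{\log n/J}\}$ with $c$ small, so that $[\beta^{(o)}]\le B$. By Fano's inequality, any rule for identifying $o$ errs, under some $P_o$, with probability at least

$$
1-\frac{CJ\epsilon^2+\log2}{\frac12\log n}\ge\frac12 .
$$

An estimate with error less than $\epsilon L$ identifies $o$, which proves the claim. ∎

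### 7.5 Proof of Theorem 4

(1) Apply the last assertion of Lemma 2 to $\zeta1_A$. It gives

$$
[(\widehat\beta-\beta-z)1_A]_2\le160K\tau[z]_2 .
$$

The claim follows from Markov's inequality, $\mathbb P(A)\to1$ and $\mathbb E\zeta=0$.

(2) By Theorem 3 and (5), $K\tau\to0$. With $h_k=\zeta_k/v_k$, Lemma 3 and (6) give, uniformly in $i$,

$$
\mathbb E\langle g^{(i)},h\rangle^2\le\frac C{d^2}\Big\{d\,\|g^{(i)}\|_2^2+o(d/\ell^2)\,\|g^{(i)}\|_1^2\Big\}=o(1/d).
$$

Hence $z_i-z_j=h_i-h_j+o_p(d^{-1/2})$ and $[z]_2\le C/\sqrt d$. Now use (1).

(3) Let $i,j$ be at distance $D\ge c\ell$, the diameter. Put

$$
\varsigma^2=\frac{1/t_i+1/t_j}{4F'(0)^2},\qquad\gamma_k=\frac{\lambda\varsigma}{D}\,\mathrm{dist}(j,k).
$$

Draw a fair sign $\chi$. Given $\chi$, play independent games with merits $\chi\gamma$. By the symmetry of $F$, every game has marginal probability $1/2$, so (1) holds with $\beta=0$.

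We have $\mathbb E(\zeta_k\mid\chi)=\chi b_k$ with $|b_k|\le C\lambda\sqrt d/\ell=o(\sqrt d)$. Therefore $\mathbb P(A)\to1$ by Hoeffding's inequality, $u_k\sim t_k/4$, and

$$
\mathrm{Cov}(a_k,a_l)=b_kb_l+O(1)=O(d/\ell^2).
$$

Two scores share at most $T$ games. The central limit theorem, applied given $\chi$, thus shows that $(\zeta_i/\sqrt{u_i},\zeta_j/\sqrt{u_j})\Rightarrow N(0,I_2)$.

Given $\chi$, part (2) applies to the independent model with merits $\chi\gamma$. Since $[\gamma]\to0$, it yields $(\widehat\beta_i-\widehat\beta_j)/\varsigma\Rightarrow N(\chi\lambda,1)$. Finally, $\sigma_{ij}\sim\varsigma$. ∎

### 7.6 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* The score $a_k$ is a sum of $\asymp d$ independent bounded terms $a_{kb}$, over the judges with $t_{kb}\ge1$. Each term takes both values $0$ and $t_{kb}$ with probability bounded below. Hence $u_k\asymp d$, and $\mathbb P(A)\to1$ for a large $C_0$.

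Two games are independent unless they share both a judge and a subject. By (4),

$$
|\mathrm{Cov}(a_k,a_l)|\le Ct_{kl}+\sum_jt_{kj}t_{jl}\le Cd\,(p+\log n/d).
$$

We have $p\ell^2\to0$, because $\ell\le2$ if $d\ge\sqrt n$ and $p\le n^{-1/2}$ otherwise. Together with (5), this proves (6).

Theorems 1 and 3 give consistency. The variable $\zeta_i/v_i-\zeta_j/v_j$ is a sum over judges of independent terms of size $O(1/d)$, and its variance is $(1+o(1))\sigma_{ij}^2\asymp1/d$. Lindeberg's theorem and Theorem 4 give $E_{ij}/\sigma_{ij}\Rightarrow N(0,1)$.

By Chebyshev's inequality, $\sum_b(a_{kb}-\mathbb Ea_{kb})^2=u_k+O_p(\sqrt d)$. Replacing $\mathbb Ea_{kb}$ by $\widehat a_{kb}$ changes this sum by $O(d[\widehat\beta-\beta])=o_p(d)$. The same bound applies to the change in $v_k$. Hence $\widehat\sigma_{ij}/\sigma_{ij}\to1$ in probability. ∎

*Proof of Proposition 1.* Take three groups of size $n/3$ with merits $2,1,0$. Draw a fair sign $\chi$, and put $\epsilon=0.01$. Given $\chi$, play independent games as follows:

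- A top subject beats a middle one, and a middle subject beats a bottom one, with probability $\Phi(1)+\chi\epsilon$.
- A top subject beats a bottom one with probability $\Phi(2)-\chi\epsilon$.
- Games within a group are fair.

Then (1) holds, and $\mathbb E(a_k\mid\chi)=\varphi_k(\beta)$ for all $k$. So $\mathbb P(A)\ge1-2/n$, and Theorems 1 and 3 with $p=T=1$ give the rate of $\widehat\beta$.

Let $q=\Phi'/\{\Phi(1-\Phi)\}$. Consider the derivative of the log-likelihood with respect to the merit of a top subject, divided by $n/3$. At $\beta$, it equals $\chi\epsilon\{q(1)-q(2)\}+o_p(1)$, where $q(1)\approx1.81$ and $q(2)\approx2.43$. Near $\beta$, it is Lipschitz in $[\cdot]$, uniformly in $n$ and in the outcomes. With probability tending to one, it therefore has no zero in a fixed neighborhood of $\beta$. ∎

### 7.7 Proof of Theorem 5

Write $\rho=\rho_{ij}$.

(1) Truncation shows that $f$ in (7) may be restricted to $[0,1]^n$. By the minimax theorem, some such $f$, with $f_i=1$ and $f_j=0$, satisfies $\max_w\sum_ew_e(\nabla_ef)^2=\rho^{-2}$. Fact 4 then gives an orthonormal representation and a unit vector $\theta$ with

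$$
|\langle\theta,\xi_e\rangle|\ge\rho\,|\nabla_ef|\qquad\text{for all }e.
$$

Put $h=c\min\{1,\rho/\sqrt M\}$. Since $|\Phi^{-1}(F(x))|\le C|x|$ on $[-1,1]$, for small $c\le B$ we can choose $\lambda_e\in[-1,1]$ such that

$$
\lambda_e\langle\theta,\xi_e\rangle/\sqrt M=\Phi^{-1}\{F(h\nabla_ef)\}.
$$

In each replicate, draw a Gaussian vector $X$ with identity covariance and independent standard normal variables $\eta_e$. Set

$$
y_e=1\Big\{\lambda_e\langle\xi_e,X\rangle+\sqrt{1-\lambda_e^2}\,\eta_e>0\Big\}.
$$

The latent variables are jointly Gaussian, have unit variance, and are uncorrelated for nonadjacent games. So the outcomes have dependency graph $\mathcal D$.

If $\mathbb EX=0$, then (1) holds with $\beta=0$. If $\mathbb EX=\theta/\sqrt M$, it holds with $\beta=hf$. By the data processing inequality, the Kullback–Leibler divergence between the two laws of all $M$ replicates is at most $1/2$. Their total variation distance is thus at most $1/2$. The two values of $\beta_i-\beta_j$ differ by $h$, so Le Cam's two-point bound gives $\mathcal R_{ij}\ge h^2/16$.

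(2) Let $w$ attain the maximum in (7), let $f$ attain the inner minimum for this $w$, and put $g_e=\rho^2w_e\nabla_ef$. By minimality, $\sum_eg_e\nabla_e\gamma=0$ whenever $\gamma_i=\gamma_j=0$. Take $\gamma=\beta-\beta_j\mathbf 1-(\beta_i-\beta_j)f$. With sums over the games having $w_e>0$, we obtain

$$
\sum_eg_e\nabla_e\beta=\beta_i-\beta_j,\qquad\sum_e\frac{g_e^2}{w_e}=\rho^2,\qquad\sum_e|g_e|\le\sqrt N\rho .
$$

Let $\psi_e$ be the statistic of Lemma 4 computed from the $M$ outcomes of game $e$, and estimate $\beta_i-\beta_j$ by $\sum_eg_e\psi_e$. The absolute bias is at most $2\sqrt N\rho e^{-cM}$, which is at most $\rho/\sqrt M$ when $M\ge C\log(2N)$.

Write $\psi_e-\mathbb E\psi_e=\kappa_e\xi_e$, where $\xi_e$ is a unit vector in $L^2$ and $\kappa_e^2\le C/M$. If $\kappa_e=0$, take a new orthogonal direction for $\xi_e$. Statistics of nonadjacent games are independent, so $(\xi_e)$ is an orthonormal representation of $\mathcal D$. By the Cauchy–Schwarz inequality and the definition of the theta body,

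$$
\mathrm{Var}\Big(\sum_eg_e\psi_e\Big)=\sup_{\|\theta\|=1}\Big(\sum_eg_e\kappa_e\langle\theta,\xi_e\rangle\Big)^2\le\sum_e\frac{g_e^2\kappa_e^2}{w_e}\le\frac{C\rho^2}M .
$$

Projecting the estimate onto $[-B,B]$ finishes the proof. ∎

## 8 Appendix B: proofs of the lemmas

### 8.1 Proof of Lemma 1

For every vector $f$,

$$
f=H_\tau f+\int_0^\tau H_x\mathcal Lf\,dx,\qquad[H_\tau f]\le e^{-1}[f].\tag{8}
$$

The inequality holds because the difference of two rows of $H_\tau$ is a difference of two probability vectors multiplied by a factor of at most $e^{-1}$. By Minkowski's inequality, it also holds for $[\cdot]_2$. If $\|\mathcal Lf\|_\infty\le1$, then (8) gives $[f]\le2\tau/(1-e^{-1})\le4\tau$.

Conversely, let $k,l$ attain the maximum in Fact 1. Put $h_j=\mathrm{sign}(Z_{kj}-Z_{lj})$ and $f=Zh/2$. Then $\mathcal Lf=(h-\langle\nu,h\rangle\mathbf 1)/2$ has sup-norm at most 1, and $f_k-f_l\ge c\tau$. ∎

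### 8.2 Proof of Lemma 2

*Step 1: an a priori estimate.* Suppose that $\Delta$ is a solution with $\delta:=[\Delta]\le1/(16K)$. Normalize it by $\Delta_1=0$, so that $|\Delta_k|\le\delta$. Products, quotients and absolute values of vectors are taken coordinatewise. Define

$$
\Gamma_k=\frac1{s_k}\sum_lv_{kl}(\Delta_k-\Delta_l)^2 .
$$

Taylor's formula and (3) give

$$
\mathcal L\Delta=\zeta/s+\eta,\qquad|\eta|\le K\Gamma/2 .
$$

We use the standard carré du champ identity $\Gamma=2\Delta\,\mathcal L\Delta-\mathcal L(\Delta^2)$. It yields $\Gamma\le4|\Delta|+K\delta\,\Gamma-\mathcal L(\Delta^2)$. Since $K\delta\le1/2$,

$$
|\eta|\le K\Gamma/2\le K\{4|\Delta|-\mathcal L(\Delta^2)\}.
$$

The last term telescopes under the semigroup:

$$
-\int_0^\tau H_x\mathcal L(\Delta^2)\,dx=H_\tau(\Delta^2)-\Delta^2\le\delta H_\tau|\Delta| .
$$

The remainder $R=\Delta-z$ satisfies $\mathcal LR=\eta$. As $H_x$ has nonnegative entries, (8) gives

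$$
|R-H_\tau R|\le K\Big\{\delta H_\tau|\Delta|+4\int_0^\tau H_x|\Delta|\,dx\Big\}.\tag{9}
$$

Each coordinate on the right is at most $K(\delta+4\tau)[\Delta]$. Hence $[R]\le e^{-1}[R]+2K(\delta+4\tau)[\Delta]$, and so

$$
[R]\le4K(\delta+4\tau)[\Delta]\le\tfrac12[\Delta].\tag{10}
$$

It follows that

$$
[\Delta]\le2[z]\le4\omega\le16\tau<\frac1{16K}.\tag{11}
$$

Substituting (11) into (10) gives $[R]\le80K\tau[\Delta]\le160K\tau[z]$.

*Step 2: existence.* Consider the set of $\lambda\in[0,1]$ for which $\varphi(\beta+\Delta)=\varphi(\beta)+\lambda\zeta$ has a solution with $\Delta_1=0$ and $[\Delta]\le1/(16K)$. It contains $0$ and is closed by compactness. At every point, the Jacobian of $\varphi$ is the Laplacian of a connected weighted graph, so it maps $\{\Delta_1=0\}$ bijectively onto the vectors with sum zero. The inverse function theorem and the strict inequality in (11) show that the set is also open in $[0,1]$. Hence it contains $1$.

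*Step 3: the mean square bound.* Inequality (9) holds for every value of $\zeta$, with $\delta\le16\tau$. The matrices $H_x$ are stochastic and nonrandom. By Minkowski's inequality, each coordinate on the right of (9) has $L^2$ norm at most $20K\tau[\Delta]_2$. As before,

$$
[R]_2\le80K\tau[\Delta]_2\le80K\tau([z]_2+[R]_2).
$$

Since $80K\tau<1/2$, the claim follows. ∎

### 8.3 Proof of Lemma 3

Let $P_{kl}=v_{kl}/v_k$, and let $\nu$ be its stationary row vector. Then $\nu_k\asymp1/n$ and $P_{kl}\le Ct_{kl}/d$. For $f$ with sum zero, (4) gives

$$
f^\top Vf\ge c\,(Td/2-C\sqrt d)\|f\|_2^2 .
$$

So $I-P$ has spectral gap at least a positive constant in $L^2(\nu)$. Let $W$ be its inverse on functions of $\nu$-mean zero, extended by $W\mathbf 1=0$. Then $\|W\|_{\rm op}\le C$, and $z=Wh$ up to a constant.

For a probability row vector $\mu$, (4) also gives

$$
\|\mu P\|_2\le\frac Cd\|\mu\,(t_{kl})\|_2\le\frac C{\sqrt n}+\frac C{\sqrt d}\|\mu\|_2 .
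$$

Thus the rows $\mu_r=P^r(i,\cdot)$ satisfy $\|\mu_r\|_2\le(C/\sqrt d)^r+2C/\sqrt n$. For large $n$ we have $C/\sqrt d\le d^{-1/4}$. With $S=\lceil2\ell\rceil$, it follows that $\|\mu_S\|_2=O(n^{-1/2})$.

From $(I-P)W=I-\mathbf 1\nu$, we get $W=\sum_{r<S}(P^r-\mathbf 1\nu)+P^SW$. The $i$th row of $W$ is therefore the $i$th unit vector plus

$$
g^{(i)}=\sum_{r=1}^{S-1}\mu_r-S\nu+\mu_SW .
$$

The last term has Euclidean norm $O(n^{-1/2})$, and hence $\ell_1$-norm $O(1)$. So $\|g^{(i)}\|_1\le C\ell$ and

$$
\|g^{(i)}\|_2\le C(d^{-1/2}+\ell n^{-1/2})\le2Cd^{-1/2}.
$$

The last step uses $d\le n$ and the fact that $\log x/\sqrt x$ decreases for large $x$. ∎

### 8.4 Proof of Lemma 4

We estimate a Taylor polynomial without bias. Unbiased estimation of a polynomial approximation is a standard device in functional estimation; see, for example, Cai and Low (2011).

Put $G=F^{-1}$ and $I=[F(-B),F(B)]$. By analyticity, there is $\Lambda\ge1$ with $|G^{(k)}|\le k!\,\Lambda^k$ on $I$ for all $k\ge1$. Let $m=\lfloor M/2\rfloor$. Let $\widetilde\pi$ be the mean of the first $m$ observations, projected onto $I$, and put $\delta=\pi-\widetilde\pi$. Hoeffding's inequality gives

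$$
\mathbb E\delta^{2k}\le2\,k!/(2m)^k\le(k/m)^k .
$$

Let $U_k$ be the average of $\prod_{r\in S}(y_r-\widetilde\pi)$ over all $k$-subsets $S$ of the next $m$ observations, with $U_0=1$. Then $\mathbb E(U_k\mid\widetilde\pi)=\delta^k$. Expanding in products of the centered variables $y_r-\pi$, and using $\binom kj/\binom mj\le(k/m)^j$, we find

$$
\mathbb E(U_k^2\mid\widetilde\pi)=\sum_{j=0}^k\binom kj^2\binom mj^{-1}\{\pi(1-\pi)\}^j\delta^{2(k-j)}\le(\delta^2+k/m)^k .
$$

By Minkowski's inequality, $\mathbb EU_k^2\le(2k/m)^k$.

Take $q=\lfloor m/(8\Lambda^2)\rfloor\ge1$ and

$$
\psi=\sum_{k=0}^{q-1}\frac{G^{(k)}(\widetilde\pi)}{k!}\,U_k .
$$

By Taylor's formula, the absolute bias is at most $\Lambda^q\mathbb E|\delta|^q\le(\Lambda^2q/m)^{q/2}\le2^{-q}$. For $1\le k<q$, the $k$th term has $L^2$ norm at most

$$
(2\Lambda^2k/m)^{k/2}\le\Lambda\sqrt{2k/m}\;2^{1-k}.
$$

Also, $G(\widetilde\pi)-G(\pi)$ has $L^2$ norm at most $\Lambda/\sqrt m$. Summing these bounds gives $\mathrm{Var}(\psi)\le C/M$. ∎
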